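# GRAPH TRANSFORMERS EXPRESS MONADIC SECOND-ORDER LOGIC ON BOUNDED CLIQUEWIDTH IN LOGARITHMIC DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that for every formula of counting *monadic second-order logic* (MSO) and every bound on the cliquewidth, one transformer block of constant size, looped $\mathcal O(\log n)$ times, evaluates the formula on all $n$-vertex graphs within that bound. The block uses average-hard attention and logarithmic precision. It reads one token per vertex and per edge, and needs no decomposition, padding or randomness. A recent construction for the smaller class of bounded-treewidth graphs uses $\mathcal O(n\log n)$ layers, and covers bounded cliquewidth only when a balanced expression for the graph is supplied. Our transformer also answers vertex-level queries and recognizes graphs of rankwidth at most $k$. Its depth is optimal under the one-versus-two-cycles conjecture. The main ingredient is a new deterministic parallel algorithm that shrinks a possibly dense graph to constant size in linear space while preserving its logical type.

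## 1 INTRODUCTION

Logic gives a way to prove expressivity results for many graph tasks at once. Monadic second-order logic (MSO) defines connectivity, planarity and colorability with a fixed number of colors. It is tractable on graphs of bounded treewidth (Courcelle, 1990) and, if only vertex sets are quantified, on graphs of bounded cliquewidth (Courcelle et al., 2000).

Anonymous (2026, Theorem 4.3) brought this viewpoint to graph transformers. For fixed treewidth and each size bound $n$, they construct a transformer that expresses a given MSO property in $\mathcal O(n^3\log n)$ time. It computes a tree decomposition and then runs a tree automaton. The first stage takes $\mathcal O(n\log n)$ layers. For cliquewidth they have no counterpart of this stage, so a balanced expression must be part of the input (their Corollary 5.1).

In this paper, we dispense with the decomposition in both cases. Our transformer repeatedly finds many small vertex sets that attach to the rest of the graph in a simple way, and replaces them by smaller equivalent ones. In a dense graph, the vertices of such a set can have very long adjacency lists that differ in only a few places. The difficulty is to find these sets in amortized constant depth when each token holds only a constant number of words.

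**Main contributions.**

- We show that a looped transformer of constant size evaluates any counting MSO formula on bounded-cliquewidth graphs in $\mathcal O(\log n)$ layers, from the vertex and edge tokens alone (Theorem 4.2).
- For bounded treewidth, we lower the depth from $\mathcal O(n\log n)$ to $\mathcal O(\log n)$. The time drops from $\mathcal O(n^3\log n)$ to $\mathcal O(n^2\log n)$, or to $\mathcal O(n\log n)$ with sparse evaluation (Corollary 4.3).
- We give a deterministic model-checking algorithm for bounded cliquewidth that consists of $\mathcal O(\log n)$ basic operations, such as sorts and prefix sums, on arrays of linear size (Theorem 4.4).

**Structure of the paper.** Sections 2 and 3 cover earlier work and definitions. Section 4 states the results, Section 5 draws consequences, and Section 6 lists limitations. Appendix A contains the complete proofs for Section 4.

## 2 RELATED WORK

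**Transformers and parallel computation.** Sanford et al. (2024b) simulate massively parallel computation (MPC) by transformers of width $N^\varepsilon$ on $N$ tokens, allowing arbitrary token-wise functions. Sanford et al. (2024a) apply this connection to graph tasks. Merrill & Sabharwal (2025a) decide connectivity with a fixed looped transformer and $n^3$ padding tokens. With polynomial padding and logarithmic looping, such transformers capture uniform $\mathrm{TC}^1$ (Merrill & Sabharwal, 2025b).

**Model checking on bounded treewidth.** On bounded treewidth, MSO is decidable in logarithmic space (Elberfeld et al., 2010), and in $\mathcal O(\log n)$ time with linear work on a CRCW PRAM (Bodlaender & Hagerup, 1998). The latter result parallelizes the graph reduction method of Arnborg et al. (1993) and is the closest ancestor of our algorithm. Combined with the simulations above, these results already give logarithmic depth for treewidth, at a cost in width or padding. Table 1 includes both combinations.

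Table 1: Transformers for MSO when no decomposition is given.

| Source | Bounded parameter | Depth | Embedding dimension | Extra tokens |
|---|---|---|---|---|
| Anonymous (2026) | treewidth | $\mathcal O(n\log n)$ | $\mathcal O(\log n)$ | $\mathcal O(n)$ |
| Bodlaender & Hagerup with Sanford et al. | treewidth | $\mathcal O(\log n)$ | $n^{\varepsilon}$ | none |
| Elberfeld et al. with Merrill & Sabharwal | treewidth | $\mathcal O(\log n)$ | $\mathcal O(1)$ | $\mathrm{poly}(n)$ |
| **This paper** | **cliquewidth** or treewidth | $\mathcal O(\log n)$ | $\mathcal O(1)$ | none |

**Algorithms for bounded cliquewidth.** Cliquewidth and rankwidth are bounded on the same classes. Das et al. (2018) approximate bounded rankwidth in NC. For rankwidth $k$, Levet et al. (2024) place isomorphism in $\mathrm{TC}^1$ and canonization in $\mathrm{TC}^2$, with circuit sizes whose exponent grows with $k$. Korhonen & Sokołowski (2024) give an almost-linear sequential algorithm for decomposition and model checking. Like them, and like Gajarský et al. (2020), we use *near-twins*, that is, vertices with almost equal neighborhoods. We know of no earlier model-checking algorithm for bounded cliquewidth with logarithmically many parallel rounds and linear space.

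## 3 PRELIMINARIES

**Transformers.** A *block* is a fixed sequence of layers, each consisting of average-hard attention heads and a ReLU multi-layer perceptron (MLP). Each head is unmasked or causally masked. A *looped transformer* applies one block repeatedly. On $N$ tokens, numbers have $\mathcal O(\log N)$ bits. Section A.2 gives the formal model.

**Graph theory.** Graphs are finite, simple and undirected, and vertices may carry labels from a fixed finite set. The *cut-rank* of $X\subseteq V$ is the rank over $\mathbb F_2$ of the adjacency matrix between $X$ and $V\setminus X$. A *rank decomposition* is a rooted full binary tree whose leaves are the vertices. Its width is the largest cut-rank of the set $V_t$ of leaves below a node $t$. The least possible width is the *rankwidth* $\mathrm{rw}(G)$, and it does not increase in induced subgraphs. It is related to cliquewidth and treewidth by

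$$\mathrm{rw}(G)\le \mathrm{cw}(G)\le 2^{\mathrm{rw}(G)+1}-1,\qquad \mathrm{rw}(G)\le \mathrm{tw}(G)+1 \tag{1}$$

(Oum & Seymour, 2006; Oum, 2008).

**Monadic second-order logic.** $\mathrm{CMSO}_1$ quantifies over vertices and vertex sets, and can test the size of a set modulo a constant. $\mathrm{CMSO}_2$ also quantifies over edges and edge sets. Equivalently, it is $\mathrm{CMSO}_1$ on the incidence graph, with a label marking the vertices that represent edges. These logics contain $\mathrm{MSO}_1$ and $\mathrm{MSO}_2$, respectively.

**Table programs.** As an intermediate model we use a variant of the scan model of Blelloch (1989). A *table program* has a constant $K\ge2$, finitely many arrays and finitely many instructions. For a size parameter $N\ge 2$, each array holds $KN$ *words*, which are integers in $[0,N^K)$. One *step* executes one of the following:

1. entrywise addition, subtraction, multiplication, integer division or comparison, applied to arrays, constants, $N$ or the entry's index;
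2. an indexed read $A[i]\leftarrow B[C[i]]$ for all $i$;
3. the prefix sums of an array;
4. a stable sort of one array by the keys in another;
5. a jump conditional on the first entry of an array, or a halt.

Arithmetic is modulo $N^K$. Division by zero and out-of-range reads return $0$.

Throughout, hidden constants depend computably on the width bound $k$ and the formula.

## 4 TRANSFORMERS EXPRESS MSO IN LOGARITHMIC DEPTH

We state the main theorem in Section 4.1 and its two ingredients in Sections 4.2 and 4.3.

### 4.1 TRANSFORMERS EXPRESS MSO WITHOUT A DECOMPOSITION

We use the vertex and edge tokens of Sanford et al. (2024a) and Anonymous (2026).

**Definition 4.1** (Graph encoding). Let $G$ have vertices $0,\dots,n-1$ and $m$ edges, and put $N=n+m$. An *encoding* of $G$ lists, in any order, a token $(v,0,1,0)$ for each vertex $v$ and a token $(u,v,0,1)$ for each edge $uv$. Vertex tokens also carry their label in one-hot form. The token at position $i\in\{0,\dots,N-1\}$ receives the positional encoding $(i,i^2)$. All other coordinates are zero.

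**Theorem 4.2.** *Given $k\in\mathbb N$ and a $\mathrm{CMSO}_1$ formula $\varphi(x)$, one can compute a block and a constant $C$ with the following property. Let $G$ be any graph with $n\ge2$ vertices, and loop the block at least $C\log n$ times on any encoding of $G$. Then the token of each vertex $v$ holds the two bits*

$$\mathbf 1[\mathrm{rw}(G)\le k]\qquad\text{and}\qquad \mathbf 1[\mathrm{rw}(G)\le k\text{ and }G\models\varphi(v)].$$

*In particular, the block evaluates $\varphi$ on all graphs of cliquewidth at most $k$. The output can be computed with $\mathcal O(N^2\log n)$ word operations using dense attention, and with $\mathcal O(N\log n)$ using sparse evaluation.*

The weights, embedding dimension, MLP width and number of heads are all independent of $n$. The variable $x$ need not occur in $\varphi$, so graph properties are included. The theorem follows from Theorems 4.4 and 4.5 below. Applying the same argument to the incidence graph gives the treewidth version. Both deductions are in Section A.6.

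**Corollary 4.3.** *Theorem 4.2 also holds with $\mathrm{tw}$ in place of $\mathrm{rw}$ and $\mathrm{CMSO}_2$ in place of $\mathrm{CMSO}_1$, omitting the sentence on cliquewidth. On graphs of treewidth at most $k$, the two time bounds are $\mathcal O(n^2\log n)$ and $\mathcal O(n\log n)$.*

Thus the time bound that Anonymous (2026) obtain from a given nice, balanced decomposition holds without one.

### 4.2 TABLE PROGRAMS SHRINK GRAPHS OF BOUNDED RANKWIDTH

The next theorem is our main technical result.

**Theorem 4.4.** *Given $k$ and a $\mathrm{CMSO}_1$ formula $\varphi(x)$, one can compute a table program with the following property. On any graph with vertices in $\{0,\dots,N-1\}$ and at most $2N$ edges, it halts within $\mathcal O(\log N)$ steps and decides whether the rankwidth is at most $k$. If so, it also determines which vertices satisfy $\varphi$.*

*Proof sketch.* We work with *charts*. A chart sets aside a small vertex set $F$ and gives every other vertex a short list. If two vertices have the same neighbors in $F$, then their neighborhoods differ exactly where their lists do. From a chart with lists of constant length, we find linearly many disjoint replaceable sets in $\mathcal O(1)$ steps.

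It is too expensive to build such a chart from scratch after each round of replacements. Instead, when the graph has about $N/d^9$ vertices, we spend $\mathcal O(\log d)$ steps on a coarse chart with lists of length $\mathcal O(d^3)$. It stays usable until the graph has shrunk by a factor $d^{\Omega(1)}$, and it can be refined to constant list length in $\mathcal O(1)$ steps in each round. The costs therefore telescope. The full proof is in Sections A.4–A.6. □

### 4.3 TRANSFORMERS SIMULATE TABLE PROGRAMS

**Theorem 4.5.** *For every table program one can compute a block that, for every $N\ge 2$, performs one step of the program per loop on $N$ tokens. With sparse evaluation, a loop takes $\mathcal O(N)$ word operations.*

*Proof sketch.* Each token stores constantly many words as base-$N$ digits. Heads with quadratic scores provide multiplication, division and lookups. Exact sums over tokens with a given key can be recovered from rounded averages, and they suffice for radix sort. The full proof is in Section A.3. □

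## 5 IMPLICATIONS FOR GRAPH LEARNING AND PARALLEL ALGORITHMS

The outputs in Theorem 4.2 are truth values, so they do not depend on the vertex numbering or the token order. Standard MSO definitions (Courcelle & Engelfriet, 2012) give the following examples.

**Corollary 5.1.** *On bounded cliquewidth, constant-size looped transformers of depth $\mathcal O(\log n)$ decide connectivity, colorability with a fixed number of colors, and containment of a fixed minor. They also mark all cut vertices, or all vertices reachable from a labeled source. On bounded treewidth, they further decide Hamiltonicity and the existence of a perfect matching.*

**Parallel model checking.** A step of a table program takes $\mathcal O(\log N)$ time on $N$ processors, using the sorting algorithm of Cole (1988). Theorem 4.4 therefore has a consequence that does not involve transformers.

**Corollary 5.2.** *Every $\mathrm{CMSO}_1$ property of bounded-cliquewidth graphs is decidable from the vertex and edge lists in deterministic $\mathcal O(\log^2 n)$ time on a CREW PRAM with $n+m$ processors.*

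**Optimality of the depth.** The one-versus-two-cycles conjecture, in the form used by Sanford et al. (2024b), concerns MPC protocols with polynomially many machines of memory $n^{\delta}$, for a constant $0<\delta<1$. It asserts that they need $\Omega(\log n)$ rounds to distinguish one $n$-cycle from two $n/2$-cycles. The lower-bound argument of Sanford et al. carries over to our model.

**Proposition 5.3.** *Assume this conjecture. Consider transformers with bounded embedding dimension and number of heads, $\mathcal O(\log n)$-bit numbers and polynomially many tokens. If they decide connectivity on graphs of treewidth $2$, their depth is $\Omega(\log n)$.*

*Proof.* Assign a machine to each pair of tokens. Communication trees of degree $n^{\delta/2}$ have constant depth. They suffice to distribute the token states, find the maximal scores and add up the values at the maximizers. A layer thus costs $\mathcal O(1)$ rounds. Disjoint unions of cycles have treewidth $2$. □

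## 6 DISCUSSION & CONCLUSION

A transformer can evaluate MSO on bounded cliquewidth without receiving or constructing a decomposition. The input tokens provide enough memory, and logarithmically many repetitions of one block provide enough depth.

**Limitations.** The constants are nonelementary in the formula. The construction relies on hard attention, logarithmic precision, vertex identifiers and some causal heads, and it says nothing about learning the weights. The depth lower bound is conditional. Unlike the transformer of Anonymous (2026), ours does not output a decomposition.

**Future work.** It is natural to ask whether the replacements can be reversed to produce a rank decomposition in the same depth. We also leave open whether causal heads can be avoided, and whether the method extends to MSO optimization problems.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

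## REPRODUCIBILITY STATEMENT

Appendix A proves the results of Section 4. The facts from logic that it uses are stated in Section A.1.

## A APPENDIX

### A.1 NOTATION AND PRELIMINARIES

Logarithms are binary. Fix $k$ and $\varphi$, and put $\ell=4^k$. Our algorithm modifies its input. We write $G=(V,E)$ for the current graph and $\nu=|V|\le N$ for its number of vertices. The parameter $N$ stays fixed, and $G$ will always have $\mathcal O(N)$ edges.

Let $\Gamma(u)$ be the open neighborhood of $u$, and define

$$D(u,v)=\Gamma(u)\,\triangle\,\Gamma(v),\qquad \operatorname{dist}(u,v)=|D(u,v)|.$$

The function $\operatorname{dist}$ satisfies the triangle inequality. A coloring of $X\subseteq V$ with colors $1,\dots,\ell$ is *valid* if $D(u,v)\subseteq X$ whenever $u,v\in X$ have the same color. A set of cut-rank at most $2k$ has a valid coloring, because its vertices have at most $2^{2k}$ distinct neighborhoods outside it.

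We use two facts from logic.

**(F1)** There is a $\mathrm{CMSO}_1$ sentence $\psi_k$, computable from $k$, that holds exactly in the graphs of rankwidth at most $k$. This is due to Courcelle & Oum (2007), using the explicit bound of Oum (2005) on the size of the excluded vertex-minors.

Let $q$ bound the quantifier ranks of $\varphi$ and $\psi_k$. Write $\equiv_r$ for agreement on all formulas of quantifier rank at most $r$ that use only the moduli in $\varphi$ and $\psi_k$. We also use this notation for structures with one distinguished element.

**(F2)** Over a fixed finite relational signature, $\equiv_r$ is decidable on finite structures and has a computably bounded number of classes. Each class is defined by a formula of rank at most $r$. Disjoint union and quantifier-free redefinition of relations respect $\equiv_r$ (Courcelle & Engelfriet, 2012, Chapter 5).

### A.2 FORMAL TRANSFORMER MODEL

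Token $i$ holds a vector $\mathbf x_i$. A head consists of affine maps $\mathbf q,\mathbf k,\mathbf v$ and a range $J_i$. The range is $\{0,\dots,N-1\}$ for an unmasked head and $\{0,\dots,i\}$ for a causal one. At token $i$, the head averages $\mathbf v(\mathbf x_j)$ over the positions $j\in J_i$ that maximize $\langle\mathbf q(\mathbf x_i),\mathbf k(\mathbf x_j)\rangle$. The average is rounded to the nearest multiple of $2^{-p}$, where $p=\lceil2\log N\rceil+3$. The rounding error is thus at most $e=1/(16N^2)$.

A layer replaces $\mathbf x_i$ by the output of a ReLU MLP applied to $\mathbf x_i$ and the head outputs. All weights are fixed dyadic rationals. Every number in our construction has $\mathcal O(\log N)$ bits, so no other rounding is needed.

This model differs from that of Anonymous (2026) in three ways. We leave positions unscaled, we pass a token's own state directly to the MLP instead of copying it with a head, and we use only the causal mask instead of input-dependent masks.

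### A.3 TRANSFORMERS SIMULATE TABLE PROGRAMS

*Proof of Theorem 4.5.* A *digit* is an integer in $\{0,\dots,N-1\}$. Token $i$ stores entry $tN+i$ of each array in its *slot* $t$, for $0\le t<K$, as $K$ digits. An MLP compares integers exactly, since $\mathbf 1[x\ge y]=\mathrm{ReLU}(x-y+1)-\mathrm{ReLU}(x-y)$. A head with score $j$ and value $j$ gives every token the number $N-1$.

**Lookups.** We use the familiar quadratic score, which also appears in Anonymous (2026). For $y>0$, the query $(x,y)$ and key $(2j,-j^2)$ give

$$2xj-yj^2=x^2/y-y\,(j-x/y)^2 .$$

An unmasked head with this score selects the position nearest to $x/y$, which we denote by $\operatorname{near}(x,y)$. It will always be unique. With $y=1$, a token can read any coordinate of token $x$, including $x^2$.

**Arithmetic.** For digits $x,y$, three lookups give $xy=(x^2+y^2-|x-y|^2)/2$. In particular, we can select between digits by multiplying with bits, and we can form $xN=x(N-1)+x$. For integers $1\le y\le N$ and $0\le z<yN$,

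$$\lfloor z/y\rfloor=\operatorname{near}\big(z-(y-1)/2,\;y\big).$$

So we can split a sum or product into digits, and divide a two-digit number by a digit when the quotient is a digit. These are the primitives of classical multi-digit arithmetic (Knuth, 1997, §4.3.1), which handles $K$-digit words with a bounded number of them. This implements entrywise instructions. For an indexed read, we split the address into a slot and a token, look up that token and select the slot.

**Keyed sums.** Suppose each token $i$ holds digits $a_i,\kappa_i,y_i$. We show how to compute

$$\textstyle\sum\{y_j: j\in J_i,\ \kappa_j=a_i\}$$

exactly, for either range $J_i$. Use the score $2(a_i-\frac14)\kappa_j-\kappa_j^2$. Its maximizers form the set $S_i$ of all positions in $J_i$ that carry one particular key, namely the key nearest to $a_i-\frac14$. Averaging $\kappa_j$ returns this key. If it is not $a_i$, we multiply the result below by zero.

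As in Weiss et al. (2021), we count by averaging a flag. Run the causal version with query digit $\kappa_i$ and average the positions. The result is $i$ if token $i$ is the first with its key, and at most $i-\frac12$ otherwise. An MLP can therefore flag first occurrences exactly. Each $S_i$ contains exactly one flagged position.

Put $g=|S_i|$ and write $\sum_{j\in S_i}y_j=\alpha g+r$ with $0\le r<g$. Averaging the flags and the values gives numbers $f$ and $\bar y$ within $e$ of $1/g$ and $\alpha+r/g$. We claim that

$$g-1=\operatorname{near}(1-f,f),\qquad \alpha=\operatorname{near}\big(\bar y-\tfrac12+\tfrac f2,\,1\big),\qquad r=\operatorname{near}(\bar y-\alpha,f).$$

Since $f\ge1/(2g)$, the first and third quotients are within $2eg^2\le\frac18$ of $g-1$ and $r$. The second is within $\frac12-\frac1{2g}+\frac32e<\frac12$ of $\alpha$. This proves the claim, and word arithmetic gives $\alpha g+r$.

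**Prefix sums and sorting.** Keyed sums with all keys zero give the total and the prefix sums of each digit in each slot. Word arithmetic combines them into the prefix sums of an array.

To sort, we make $K$ stable passes, starting with the least significant digit. In one pass, the new index of an entry is the sum of two counts.

- The first is the number of entries with a smaller digit. Token $a$ counts the occurrences of digit $a$ by keyed sums. A prefix sum and a lookup then deliver the count.
- The second is the number of earlier entries with the same digit. It comes from unmasked keyed sums for the earlier slots and a causal keyed sum for the entry's own slot.

To move the entries, we use keyed sums for each pair of a source slot and a target slot. The key is the target token, and the value is set to zero unless the target slot matches.

**Control.** All tokens hold the current instruction as a one-hot vector, where the zero vector stands for the first instruction. Jumps read token $0$, and halting leaves the state unchanged. The block computes the outcome of every instruction in separate coordinates, keeps the correct one by multiplying with bits, and clears its scratch coordinates. Every instruction is defined on every state, so the discarded outcomes also consist of digits.

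**Sparse evaluation.** A lookup head needs one rounded division per token. A keyed head needs one pass over the tokens with $N$ accumulators. Queries whose key is absent can be skipped, because their result is multiplied by zero. A loop thus costs $\mathcal O(N)$ word operations. □

### A.4 TABLE PROGRAMS COMPUTE CHARTS

#### A.4.1 Subroutines

A *table* is a list of $\mathcal O(N)$ records, each of boundedly many words. We store a family of sets as a table of (owner, element) pairs.

Sorting, prefix sums and indexed reads let us do the following in $\mathcal O(1)$ steps: filter a table, number its distinct keys, and compute counts, sums, minima and ranks within groups of equal key. We can also *join* two tables, that is, list all pairs of records with equal keys, provided there are $\mathcal O(N)$ such pairs. Indeed, after a common sort each record knows its interval of matches, and prefix sums allocate the output. Each output position finds its record by sorting the positions together with the allocated offsets.

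We use three further subroutines. The first is the doubling method of Karp et al. (1972). A *window* of a list is a run of consecutive entries, padded with blanks past the end of the list.

**Lemma A.1** (Naming). *Given lists of total length $\mathcal O(N)$ and $j\ge1$, in $\mathcal O(j)$ steps we can assign a word to each window of length $2^j$, such that two windows get the same word iff they are equal.*

*Proof.* Single entries name themselves. To double the length, pair the names of the two halves and number the distinct pairs. □

The next lemma combines the digit comparison of Cole & Vishkin (1986) with a search of a small sample space, as in Luby (1986). Let $Q$ be the least power of two with $Q^4\ge N$. We compute it once, in $\mathcal O(\log N)$ steps.

**Lemma A.2** (Directed cuts). *Let $A\ge1$ be a constant. Given a table of pairs $(x,y)$ with $x\ne y$ and $x,y<AN$, in $\mathcal O(1)$ steps we can find a set $T$ such that at least a fraction $1/(16+4\lceil\log A\rceil)$ of the pairs have $x\in T$ and $y\notin T$.*

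*Proof.* The numbers have $t=4+\lceil\log A\rceil$ digits in base $Q$. Choose a digit position at which at least a fraction $1/t$ of the pairs differ, and write $\hat x$ for that digit of $x$. For $i,j\in\mathbb Z_Q$, let

$$T_{i,j}=\{x:(i\hat x+j)\bmod Q<Q/2\}.$$

Suppose $\hat x\neq\hat y$ and choose $i,j$ uniformly. Then $i\hat x+j$ is uniform and independent of $i(\hat y-\hat x)$. The latter is uniform on a nontrivial subgroup of $\mathbb Z_Q$, and every such subgroup contains $Q/2$. Hence $x\in T_{i,j}$ and $y\notin T_{i,j}$ with probability $1/4$, so some $(i,j)$ achieves the fraction $1/(4t)$.

To find it, count how often each of the $Q^2$ digit pairs occurs, and evaluate all $Q^2$ choices on these counts. This uses $Q^4\le16N$ records. □

**Lemma A.3** (Independent sets). *Given a graph of bounded degree on $M=\mathcal O(N)$ nodes, in $\mathcal O(1)$ steps we can find an independent set of size $\Omega(M)$.*

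*Proof.* Number the nodes consecutively. Apply Lemma A.2 repeatedly to the edges whose endpoints no earlier set $T$ has separated. After a constant number $r$ of rounds, at most $M/2$ edges remain. Delete one endpoint of each. Group the surviving nodes by their membership in the $r$ sets and take a largest group. It is independent and has at least $M/2^{r+1}$ nodes. □

#### A.4.2 Pieces, partners and charts

The following partition is used only in the analysis. The algorithm never computes it.

**Lemma A.4** (Pieces). *Let $\mathrm{rw}(G)\le k$, let $F\subseteq V$ and let $b\ge1$. Then $V\setminus F$ can be partitioned into at most $6\nu/b+4|F|+1$ sets, each of size at most $b$ and each with a valid coloring.*

*Proof.* Take a rank decomposition of width at most $k$. Call a node $t$ *heavy* if $|V_t|>b$ or $V_t$ meets $F$, and *light* otherwise. If the root is light, one piece suffices. Otherwise every vertex of $V\setminus F$ belongs to $V_t$ for exactly one light child $t$ of a heavy node.

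Let $h$ be the number of heavy nodes without a heavy child. Their leaf sets are disjoint, so $h\le\nu/b+|F|$. Their children give at most $2h$ pieces of cut-rank at most $k$.

There are $h-1$ nodes with two heavy children. So the nodes with exactly one heavy child form at most $2h$ maximal vertical paths. Cut each path greedily into segments whose light children have at most $b$ leaves in total. Two consecutive segments have more than $b$ such leaves, so there are at most $2\nu/b+2h$ segments. The leaves of a segment form a set $V_t\setminus V_{t'}$ with $t'$ below $t$, which has cut-rank at most $2k$. In total there are at most $4h+2\nu/b$ pieces. □

**Definition A.5** (Chart). A *chart* $(F,\beta,L)$ consists of a set $F\subseteq V$ and, for each $u\in V\setminus F$, a word $\beta(u)$ and a *list* $L(u)\subseteq V\setminus F$. For all $u,v\in V\setminus F$ we require:

- **(C1)** $\beta(u)=\beta(v)$ iff $D(u,v)\cap F=\emptyset$;
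- **(C2)** if $D(u,v)\cap F=\emptyset$, then $D(u,v)=L(u)\,\triangle\,L(v)$.

The *load* is at most $\lambda$ if every list has at most $\lambda$ elements and every vertex lies in at most $\lambda$ lists.

**Definition A.6** (Partner routine). A *partner routine* for $(F_0,\rho)$ takes any $U\subseteq V\setminus F_0$ and runs for $\mathcal O(1)$ steps. It assigns to some vertices $u\in U$ a *partner* $u'\in U\setminus\{u\}$ with $\operatorname{dist}(u,u')\le2\rho$. It must give $u$ a partner whenever some $v\in U\setminus\{u\}$ satisfies

$$\operatorname{dist}(u,v)\le\rho\quad\text{and}\quad D(u,v)\cap F_0=\emptyset. \tag{2}$$

**Lemma A.7.** *Suppose we have a partner routine for $(F_0,\rho)$, where $\rho\ge2$. In $\mathcal O(\log\rho)$ steps and with $\mathcal O(N+\nu\rho^2)$ further records, we can compute a set $F\supseteq F_0$ and lists of load at most $32\rho^3$ that satisfy (C2). If $\mathrm{rw}(G)\le k$, then*

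$$|F|\le8\ell\,(\nu/\rho+|F_0|+1). \tag{3}$$

*Proof.* Start with $U=V\setminus F_0$ and $\operatorname{rep}(w)=w$ for all $w\in V$. Repeat the following $r=16\lceil\log\rho\rceil$ times. Compute partners in $U$ and apply Lemma A.2, with $A=1$, to the pairs $(u,u')$. For every pair with $u\in T$ and $u'\notin T$, remove $u$ from $U$ and redirect to $u'$ all pointers $\operatorname{rep}(w)$ that equal $u$. The vertex $u'$ is not removed in this round.

At the end, $\operatorname{rep}(w)\in U\cup F_0$ and $\operatorname{dist}(w,\operatorname{rep}(w))\le R$, where $R=2\rho r\le32\rho^2$. In particular $\deg(\operatorname{rep}(w))\le\deg(w)+R$. So a join with $\mathcal O(N+\nu R)$ records computes all sets $D(w,\operatorname{rep}(w))$. Put

$$L^*(u)=\{w\in V:u\in D(w,\operatorname{rep}(w))\}.$$

Each $w$ lies in at most $R$ of these sets. Hence the set $Z=\{u:|L^*(u)|>R\rho\}$ has at most $\nu/\rho$ elements. Let $F=F_0\cup U\cup Z$, and let $L(u)=L^*(u)\setminus F$ for $u\notin F$. The load is at most $R\rho\le 32\rho^3$.

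Since adjacency is symmetric,

$$\Gamma(u)=\{w:\operatorname{rep}(w)\in\Gamma(u)\}\;\triangle\;L^*(u).$$

The first set on the right depends only on $\Gamma(u)\cap F$. So $D(u,v)\cap F=\emptyset$ implies $D(u,v)=L^*(u)\triangle L^*(v)$. Removing $F$ from both sides gives (C2).

Now let $\mathrm{rw}(G)\le k$, and apply Lemma A.4 to $F_0$ with $b=\rho$. Two vertices of the same color in the same piece satisfy (2). Therefore at most $z=\ell(6\nu/\rho+4|F_0|+1)$ vertices of $U$ lack a partner in any round. While $|U|-z$ is positive, each round multiplies it by at most $15/16$. At the end $|U|\le z+\nu/\rho$, and (3) follows. □

#### A.4.3 Building a coarse chart

The next proof uses prefix filtering from set-similarity joins (Chaudhuri et al., 2006). On its own, that filter can produce quadratically many candidate pairs. We first split the vertices until all prefixes consist of rare elements.

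**Lemma A.8.** *Suppose the degrees of $G$ sum to at most $C_EN$, and let $d\ge2$ be a power of two with $N\le\nu(2d)^9$. In $\mathcal O(\log d)$ steps and with $\mathcal O(N+\nu d^9)$ records, we can compute a chart of load at most $32d^3$. If $\mathrm{rw}(G)\le k$, then $|F|+1\le C_1(\nu/d+1)$, where $C_1\ge 1$ depends only on $k$ and $C_E$.*

*Proof.* Let $P=\lceil C_ENd/\nu\rceil$, so that $\log P=\mathcal O(\log d)$. The set $Z$ of vertices of degree greater than $P$ has at most $\nu/d$ elements. Partition $V\setminus Z$ into *buckets* according to $\Gamma(u)\cap Z$. As sorted lists, these sets have length at most $P$, so Lemma A.1 does this in $\mathcal O(\log d)$ steps.

**Splitting the buckets.** In one round, every bucket $B$ is processed as follows.

1. Let $M_B$ be the set of vertices adjacent to more than half of $B$. For $u\in B$, put $\Delta(u)=\Gamma(u)\triangle M_B$.
2. The *prefix* of $u$ consists of the $d+1$ smallest elements of $\Delta(u)$, or all of them if there are fewer. Call a vertex *popular in $B$* if it lies in the prefixes of at least $d^3$ members of $B$.
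3. If $\Delta(u)$ contains no vertex popular in $B$, then $u$ *retires*, recording an identifier of $B$ and the set $\Delta(u)$. Otherwise $u$ moves to the new bucket $(B,w)$, where $w$ is the least such vertex.

Since $|B||M_B|\le2\sum_{u\in B}\deg(u)$, a round takes $\mathcal O(1)$ steps and $\mathcal O(N)$ records. Of a recorded set $\Delta(u)$ we store only its size and its prefix, which needs $\mathcal O(\nu d)$ records in total.

Fix $B$ and $w$. The members $u\in B$ with $w\in\Delta(u)$ are either the neighbors or the non-neighbors of $w$ in $B$, whichever are fewer. Their number is therefore at most $\min(|B|/2,\deg(w))$, and it is zero if $w\in Z$. So a new bucket has size at most $\min(|B|/2,P)$. In a bucket of size one, $\Delta(u)$ is empty. Hence all vertices retire within $\log P+2$ rounds.

Let $F_0$ consist of $Z$ and all vertices that were ever popular in a bucket. One round contributes at most $(d+1)\nu/d^3$ vertices. Thus $|F_0|=\mathcal O(\nu/d)$, with a constant depending only on $C_E$.

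**Candidates.** Call $v\neq u$ a *candidate* for $u$ if they retired from the same bucket and their prefixes meet. The prefix of a retired vertex has no popular element, so each vertex has at most $(d+1)d^3\le2d^4$ candidates. A join lists them.

Let $u,v\notin F_0$ be distinct and satisfy (2) with $\rho=d$. Since $Z\subseteq F_0$, they start in the same bucket. While they share a bucket, $\Delta(u)\triangle\Delta(v)=D(u,v)$, and this set contains no popular vertex. So they move together and retire together. If the recorded sets meet, their least common element is preceded in either set only by elements of $D(u,v)$. It therefore lies in both prefixes. If they are disjoint, both are subsets of $D(u,v)$. We conclude that

$$v\text{ is a candidate for }u,\quad\text{or}\quad u,v\text{ retired from the same bucket with }|\Delta(u)|,|\Delta(v)|\le d. \tag{4}$$

**Testing the candidates.** We determine which candidate pairs have distance at most $d$. Put $\theta=d^4$ and name all windows of length $\theta$ in the sorted adjacency lists. Cut each list into consecutive *chunks* of length $\theta$ and a shorter remainder.

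For a candidate pair $(u,v)$, use the names to test whether each chunk of $u$ occurs as a window of $v$. If a chunk fails, the interval from its first to its last element contains a member of $D(u,v)$. These intervals are disjoint, so we discard the pair if more than $d$ chunks fail. Otherwise $\Gamma(u)\setminus\Gamma(v)$ is contained in the failing chunks and the remainder. We test these at most $(d+1)\theta$ vertices individually. Doing the same for $(v,u)$ either discards the pair or gives its exact distance.

The chunk tests use at most $\sum_u2d^4\deg(u)/\theta=\mathcal O(N)$ records. The individual tests use at most $2d^4\nu(d+1)\theta\le4\nu d^9$.

**The chart.** Given $U\subseteq V\setminus F_0$, assign to $u\in U$ a candidate in $U$ at distance at most $d$, if there is one. Failing that, if $|\Delta(u)|\le d$, assign another $v\in U$ that retired from the same bucket with $|\Delta(v)|\le d$, if there is one. In this case $\operatorname{dist}(u,v)\le2d$. By (4), this is a partner routine for $(F_0,d)$.

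Lemma A.7 now gives $F$ and $L$ with the stated bounds. Vertices outside $F$ have degree at most $P$, so naming the sets $\Gamma(u)\cap F$ gives $\beta$ in $\mathcal O(\log d)$ steps. □

#### A.4.4 Refining a chart

**Lemma A.9.** *Let $\rho\ge2$ be a constant, and let $(F_0,\beta_0,L_0)$ be a chart of load at most $\lambda_0$. In $\mathcal O(1)$ steps and with $\mathcal O(N+\nu\lambda_0^2)$ records, we can compute a chart $(F,\beta,L)$ with $F\supseteq F_0$ and load at most $32\rho^3$. If $\mathrm{rw}(G)\le k$, it satisfies (3).*

*Proof.* List the at most $\nu\lambda_0^2$ triples $(u,v,w)$ with $\beta_0(u)=\beta_0(v)$ and $w\in L_0(u)\cap L_0(v)$. By (C2), counting them gives $\operatorname{dist}(u,v)$ for every pair that occurs. A pair that satisfies (2) but does not occur has equal values of $\beta_0$ and disjoint lists, both of size at most $\rho$.

This yields a partner routine for $(F_0,\rho)$. Choose an occurring pair within $U$ of distance at most $\rho$ if possible. Otherwise, if $|L_0(u)|\le\rho$, choose another member of $U$ with the same value of $\beta_0$ and a list of size at most $\rho$, if there is one. Lemma A.7 gives $F$ and $L$.

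Two vertices $u,v\notin F$ have the same neighbors in $F$ iff $\beta_0(u)=\beta_0(v)$ and $L_0(u)\cap F=L_0(v)\cap F$. Let $\beta(u)$ be the least such $v$. For the vertices with $L_0(u)\cap F=\emptyset$, we find it by grouping on $\beta_0$. For the others, every such $v$ occurs with $u$ in a triple with $w\in F$. The two sets are equal iff the number of these triples equals both of their sizes. □

### A.5 CHARTS YIELD MANY SIMULTANEOUS REDUCTIONS

Let $H$ be a labeled graph colored with $1,\dots,\ell$. A *substitute* for $H$ is a graph $H'\equiv_{q+1}H$ on a proper subset of $V(H)$, in which each vertex keeps its label and color. The edges of $H'$ are unrestricted.

**Lemma A.10.** *There is a computable constant $c$ such that every such $H$ with $\mathrm{rw}(H)\le k$ and at least $c$ vertices has a substitute.*

*Proof.* By (1), $H$ is the value of a cliquewidth expression with $2^{k+1}-1$ auxiliary labels. Attach the labels and colors of $H$ to its leaves. All operations in the expression are disjoint unions or quantifier-free redefinitions.

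Let $\tau$ bound the number of $\equiv_{q+1}$-classes in this signature, and put $c=2^\tau+1$. Some root-to-leaf path contains more than $\tau$ union nodes, so two of them have equivalent values. Replace the upper subexpression by the lower one. This deletes at least one leaf, and by (F2) it preserves the class of the final value. □

Suppose $X\subseteq V$ has a valid coloring and $H'$ is a substitute for the colored graph $H=G[X]$. *Substitution* deletes $X\setminus V(H')$ and replaces the edges inside $V(H')$ by those of $H'$. All other edges between surviving vertices stay. Call the result $G'$.

**Lemma A.11.** *We have $G'\equiv_q G$, and $(G,x)\equiv_q(G',x)$ for all $x\notin X$. For every $x\in X$ there is a vertex $x'\in V(H')$, determined by $H$, $H'$ and $x$, with $(G,x)\equiv_q(G',x')$.*

*Proof.* Expand $G-X$ by $\ell$ unary predicates, where the $i$-th marks the neighbors of the vertices of color $i$. Since the coloring is valid, $G$ arises from the disjoint union of this structure with $H$ by a quantifier-free redefinition, which joins color $i$ to predicate $i$. The same operation with $H'$ gives $G'$. So (F2) proves the first two claims.

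For $x\in X$, let $\xi$ be a formula of rank at most $q$ defining the class of $(H,x)$. The sentence $\exists x\,\xi$ holds in $H$ and hence in $H'$. Choose a witness $x'$ and apply (F2) again. □

Substitutions in disjoint sets can be performed simultaneously. A substitution in one set changes neither the subgraph induced by another nor the validity of its coloring, so Lemma A.11 applies to them one after another.

Put $a=2^\ell c$ and $b=24a$.

**Lemma A.12.** *For every constant $\lambda$ there are constants $s$ and $0<\gamma<1$ with the following property. Given a chart $(F,\beta,L)$ of load at most $\lambda$, in $\mathcal O(1)$ steps we can compute disjoint subsets of $V\setminus F$, each of size between $c$ and $s$ and each with a valid coloring. If $\mathrm{rw}(G)\le k$ and $|F|+1\le\nu/(20a)$, there are at least $\gamma\nu$ of them.*

*Proof.* Let $\Lambda$ be the graph on $V\setminus F$ that joins distinct $u,w$ when $w\in L(u)$ or $u\in L(w)$. Its degrees are at most $2\lambda$. The *signature* of $Y\subseteq V\setminus F$ is the set

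$$\sigma(Y)=\{(\beta(u),\,L(u)\setminus Y):u\in Y\}.$$

A *cell* is a nonempty set $Y$ that is connected in $\Lambda$ and has $|Y|\le b$ and $|\sigma(Y)|\le\ell$. Each vertex lies in at most $\mu=(2\lambda+1)^{2b}$ connected sets of size at most $b$. So a bounded number of joins lists all cells without repetition. A signature, written in sorted order, occupies boundedly many words.

For each signature, split its cells into consecutive *batches* of $c\mu$ cells, where the last batch may be shorter. Keep the batches whose union has at least $c$ vertices. Every full batch is kept, since each vertex lies in at most $\mu$ cells. Every union has at most $s=c\mu b$ vertices.

**The union $X$ of a batch has a valid coloring.** For $u\in X$, let $Y_u$ be the first cell of the batch that contains $u$. Color $u$ by the pair $(\beta(u),L(u)\setminus Y_u)$, which is one of the at most $\ell$ elements of the common signature. If $u$ and $v$ have the same color, then (C1) and (C2) give

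$$D(u,v)=L(u)\triangle L(v)\subseteq Y_u\cup Y_v\subseteq X .$$

**Many batches are kept.** Assume the two hypotheses. Lemma A.4 partitions $V\setminus F$ into $h\le6\nu/b+4|F|+1$ pieces. Let $X$ be a piece, and let $u,v\in X$ have the same color in its valid coloring. Then $D(u,v)\subseteq X$ avoids $F$. By (C1) and (C2), $\beta(u)=\beta(v)$ and $L(u)\setminus X=L(v)\setminus X$. Hence $|\sigma(X)|\le\ell$.

If $Y$ is a component of $\Lambda[X]$ and $u\in Y$, then $L(u)\setminus Y=L(u)\setminus X$. So $\sigma(Y)\subseteq\sigma(X)$, and $Y$ is a cell. It follows that $V\setminus F$ is covered by cells that have at most $2^\ell h$ signatures in total.

For a signature $\sigma$, let $W_\sigma$ be the union of *all* cells with that signature. Call $\sigma$ *large* if $|W_\sigma|\ge c$. In the cover just found, the signatures that are not large account for at most $2^\ell hc=ah$ vertices. Therefore

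$$\sum_{\sigma\text{ large}}|W_\sigma|\ \ge\ \nu-|F|-ah\ \ge\ \nu-\frac\nu4-5a(|F|+1)\ \ge\ \frac\nu2 .$$

A large signature has $t\ge|W_\sigma|/b$ cells. If $t<c\mu$, its only batch has union $W_\sigma$ and is kept. Otherwise it has $\lfloor t/(c\mu)\rfloor$ full batches. In both cases at least $t/(2c\mu)$ of its batches are kept. So at least $\nu/(4s)$ batches are kept in total.

**Disjointness.** There are at most $\mu\nu$ batches, and the union of each meets the unions of at most $s\mu$ others. Lemma A.3 selects a constant fraction of the kept batches with pairwise disjoint unions. □

### A.6 GRAPH TRANSFORMERS EXPRESS MSO IN LOGARITHMIC DEPTH

The algorithm runs in epochs that grow longer as memory per vertex increases. Andoni et al. (2018) use a related schedule for connectivity.

*Proof of Theorem 4.4.* We fix the remaining constants in the following order.

- Put $\rho=340a\ell$, and take $s$ and $\gamma$ from Lemma A.12 with $\lambda=32\rho^3$.
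- Put $C_E=4+2s^2$, and take $C_1$ from Lemma A.8.
- Put $\nu_*=2\rho C_1$, and let $d_0\ge\nu_*^2$ be a power of two.

For every colored, labeled graph on at most $s$ ordered vertices, we hard-wire a substitute, if one exists, together with the map $x\mapsto x'$ of Lemma A.11. This finite table is computable by (F2). Each input vertex $v$ keeps a pointer $\pi(v)$, initially to itself.

**The algorithm.** While $\nu>\nu_*$, run the following *epoch*.

1. Let $\nu_0$ be the current value of $\nu$. By doubling, find the largest power of two $d$ with $\nu_0d^9\le N$, and raise it to $d_0$ if it is smaller. Compute a coarse chart $(F_0,\beta_0,L_0)$ by Lemma A.8.
2. Repeat the following *phase* as long as $|F_0|+1\le\nu/\rho$, but at most $\log d$ times.
   - Obtain a chart of load at most $32\rho^3$ from the coarse chart by Lemma A.9.
   - Find disjoint colored sets by Lemma A.12.
   - Substitute in all of them, and update $\pi$ and the coarse chart.

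Once $\nu\le\nu_*$, evaluate $\psi_k$ and $\varphi$ on the remaining graph with a second finite table. For each input vertex $v$, report the value at $\pi(v)$.

We first analyze the algorithm on an input $G_{\rm in}$ of rankwidth at most $k$.

**Correctness.** Lemma A.11 maintains $(G_{\rm in},v)\equiv_q(G,\pi(v))$ for every input vertex $v$. By (F1), the current graph always has rankwidth at most $k$. So Lemma A.10 supplies every required substitute, and the reported values are correct.

**Updating the coarse chart.** The substituted sets avoid $F_0$. No surviving vertex outside $F_0$ changes its neighbors in $F_0$, so (C1) persists. Let $V'$ be the set of survivors, and let $\Phi(u)$ be the set of survivors whose adjacency to $u$ has changed. The new neighborhood of $u$ is $(\Gamma(u)\triangle\Phi(u))\cap V'$. Hence the update

$$L_0(u)\leftarrow(L_0(u)\,\triangle\,\Phi(u))\cap V'$$

preserves (C2). The relation $\Phi$ is symmetric and $|\Phi(u)|\le s$, so a phase raises the load by at most $s$. Throughout the epoch, the load is at most $32d^3+s\log d=\mathcal O(d^3)$.

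**Space.** Each substitution deletes a vertex and creates at most $s^2$ edges. The degree sum therefore never exceeds $C_EN$. The choice of $d$ ensures $N\le\nu_0(2d)^9$ and $\nu_0d^9\le d_0^9N$. So Lemma A.8 applies, and all tables in Lemmas A.8, A.9 and A.12 have $\mathcal O(N)$ records. We choose the constant $K$ of the program last, large enough for these tables and their entries.

**Time.** An epoch takes $\mathcal O(\log d)$ steps. In each phase, (3) and the loop condition give

$$|F|+1\le16\ell\nu/\rho+1\le17\ell\nu/\rho=\nu/(20a).$$

By Lemma A.12, the phase deletes at least $\gamma\nu$ vertices.

Let $\nu_1$ be the number of vertices after the epoch. If all $\log d$ phases were run, then $\nu_1\le(1-\gamma)^{\log d}\nu_0$. Otherwise the loop condition failed, and since $\sqrt d\ge\nu_*$,

$$\nu_1<\rho(|F_0|+1)\le\frac{\nu_*}{2}\Big(\frac{\nu_0}{d}+1\Big)\le\max\Big(\frac{\nu_0}{\sqrt d},\ \nu_*\Big).$$

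Put $\eta=\min\{1/2,\,-\log(1-\gamma)\}>0$. Every epoch either ends with $\nu_1\le\nu_*$, and is then the last, or satisfies $\eta\log d\le\log\nu_0-\log\nu_1$. Summing over all epochs but the last gives $\sum\log d\le(\log N)/\eta$. The last epoch also has $\log d=\mathcal O(\log N)$. The total is $\mathcal O(\log N)$ steps.

**Inputs of larger rankwidth.** The program reports $\mathrm{rw}(G_{\rm in})>k$ if a required substitute does not exist, or if it is about to exceed the time or space bound just proved. This never happens for rankwidth at most $k$.

In Lemmas A.7–A.9 and A.12, rankwidth is used only to bound $|F|$ and the number of sets found. The charts and colorings are correct on every graph, and Lemma A.11 holds on every graph. So if the program reaches the final table, the equivalence with $G_{\rm in}$ holds there, and $\psi_k$ gives the right answer. □

*Proof of Theorem 4.2.* The vertex, edge and label coordinates of an encoding are digits. They therefore form the first $N$ entries of the input arrays in the representation of Section A.3. Run the program of Theorem 4.4, and append an indexed read that brings the two answer bits for each vertex to its token.

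Theorem 4.5 turns this program into a block. Since $N\le n^2$, it halts within $C\log n$ loops, and further loops change nothing. A loop costs $\mathcal O(N^2)$ word operations with dense attention and $\mathcal O(N)$ with sparse evaluation. The claim about cliquewidth follows from (1). □

*Proof of Corollary 4.3.* In $\mathcal O(1)$ steps, a table program builds the labeled incidence graph of $G$, which has $N$ vertices and $2m\le2N$ edges. If $\mathrm{tw}(G)\le k$, attaching a bag $\{u,v,uv\}$ for each edge shows that the incidence graph has treewidth at most $\max(k,2)$. By (1), its rankwidth is then at most $k+3$.

The condition $\mathrm{tw}(G)\le k$ is expressed by a computable MSO sentence $\chi_k$, because its minimal forbidden minors have computably bounded size (Lagergren, 1998). Apply Theorem 4.4 to the incidence graph with width bound $k+3$, once for $\chi_k$ and once for $\chi_k\wedge\varphi(x)$. If the width bound fails, output zero for both bits. Theorem 4.5 again gives the block. Finally, $\mathrm{tw}(G)\le k$ implies $N\le(k+1)n$, which gives the time bounds. □
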